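# The Optimal Straggler Cost of Blocking Gossip at a Given Consensus Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized pre-training methods such as GASLoC replace All-Reduce by exchanges with one or two random peers, partly to contain slow workers. However, the exchanges that spread parameters also spread delays. We determine how far this trade-off can be improved. In our model, $n$ workers (a power of two) suffer i.i.d. delays $X$ of finite mean and wait for their peers. They mix with a stationary sequence of doubly stochastic matrices that is independent of the delays.

For every delay law, and every budget $D\ge64$ on the consensus error of plain gossip under unit noise, we find the least possible delay per round up to absolute constants. One peer per round attains it. Delay and consensus error can both stay bounded as $n$ grows if and only if
$$\int_0^\infty\big(\mathbb P(X>x)/x\big)^{1/3}dx<\infty .$$
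Any moment above the second suffices, but finite variance does not. In contrast, uniformly random peers need an exponential moment. For smooth convex losses with homogeneous data, equal local step counts and no outer momentum, our schedule with constant $D$ retains the standard convergence bound of Local SGD.

## 1 Introduction

Synchronization limits the scale of distributed training. DiLoCo [2] reduces how often workers communicate, but each of its All-Reduce steps still waits for the slowest worker. Cagnasso, Belilovsky and Oyallon [1] remove this barrier with GASLoC, in which workers average along a fresh uniformly random matching (1-Peer) or cycle (2-Peer).

They give two arguments for this design. Randomization makes the expected spectral gap constant. Sparse exchanges keep a slowdown local, provided that failed exchanges can be skipped or rescheduled. Their timing analysis treats known, deterministic differences between workers, which are absorbed by adjusting the local step counts. They leave aside the optimization of the peer distribution.

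We study unpredictable delays when exchanges block, as they do in Algorithm 1 of [1]. The two arguments then conflict. A late worker makes its peer late, and with uniform peers the delay reaches a constant fraction of the network in $O(\log n)$ rounds. A fixed ring spreads delays slowly, but its consensus error grows linearly in $n$. We ask for the best schedule, allowing all degrees, mixing weights and time-varying graphs.

**Contributions.** In the model of Section 3.1, **(a)** we prove a lower bound on the delay per round of every schedule with a given consensus error, for every delay law of finite mean. **(b)** For budgets $D\ge64$, we match it up to an absolute constant by changing only the distribution of the matching in 1-Peer gossip. **(c)** We deduce a necessary and sufficient condition on the delay law for gossip to scale. **(d)** We determine the delay of the two schemes of [1], which improves on All-Reduce by at most a factor $O(\log n)$. **(e)** For homogeneous smooth convex problems without outer momentum, we prove a convergence bound for our schedule that does not involve its spectral gap.

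## 2 Related Work

**Stragglers in decentralized learning.** Neglia et al. [3, 4] showed through approximate formulas and experiments that sparse graphs improve throughput. NoLoCo [5] simulates the benefit of random pairings under log-normal step times. Tyurin and Richtárik [6] study optimal time complexities of asynchronous methods, which are outside our blocking model.

The closest work is by Zeng, Tan and Xia [7], on fixed fork-join networks with regularly varying service times of index $a$. They prove that throughput scales if one notion of network dimension is below $a-1$, and only if another is at most $a-1$. For three-dimensional lattices, the lowest dimension with bounded consensus error, this requires $a\ge4$. They also observe that trees do not scale under such tails, and our Proposition 1 uses their argument of collecting one large delay per time block. Our main result instead optimizes over all schedules, covers every law, and has its threshold at $a=2$.

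**Last-passage percolation.** Completion times of blocking systems are last-passage times. On $\mathbb Z^2$, Ganguly, Ginsburg and Nam [8] collected large weights scale by scale, starting from the largest, and showed that finite variance does not imply linear growth. Baslingker, Spivak and Virág [9] recently obtained the sharp criterion on lattices, and the critical correction $(\log n)^{3/4}$ in the plane.

We borrow the top-down order of scales from [8]. An arbitrary schedule has no lattice geometry, and we know only its average collision probabilities. We turn these into heavy paths using spread measures [10] and the selector process theorem of Park and Pham [11].

**Mixing beyond the spectral gap.** Our consensus error is the steady-state deviation of Xiao, Boyd and Kim [12], extended to varying graphs. It is closely related to the effective number of neighbors of Vogels, Hendrikx and Jaggi [13]. Our schedule combines two known ideas: one-peer hypercube or exponential graphs [14], and hierarchical averaging [15], which has been used in practice against stragglers [16]. What is new is the choice of frequencies and its optimality among all schedules.

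## 3 Method

### 3.1 Blocking gossip with random delays

**Notation.** There are $n=2^m\ge4$ workers, and $\pi=I-\frac1n\mathbf 1\mathbf 1^\top$. The symbols $\lesssim$ and $\asymp$ hide absolute constants.

A *schedule* is a stationary random sequence $W=(W_t)_{t\ge0}$ of nonnegative doubly stochastic matrices. We write $W_{s,t}=W_{t-1}\cdots W_s$ and $\mathcal N_t^i=\{i\}\cup\{j:W_t(i,j)>0\}$. Fixed graphs, i.i.d. random graphs and periodic sequences with a uniform starting phase are all schedules. Rounds without communication have $W_t=I$.

**Delay per round.** Suppose that local step counts have been balanced as in [1], so that every round has nominal duration $T_{\rm step}$. In round $t$, worker $i$ suffers an extra delay $X_t^i$. The delays are i.i.d. copies of a variable $X\ge0$ with $0<\mathbb EX<\infty$, independent of $W$. Worker $i$ starts round $t$ at time $C_t^i$, where
$$C_0^i=0,\qquad C_{t+1}^i=\max_{j\in\mathcal N_t^i}\big(C_t^j+T_{\rm step}+X_t^j\big).$$
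Call $(i_0,\dots,i_T)$ a *path* if $i_t\in\mathcal N_t^{i_{t+1}}$ for all $t<T$. Then $\max_iC_T^i=T\,T_{\rm step}+Z_T$, where $Z_T=\max_{\rm paths}\sum_{t<T}X_t^{i_t}$. The *delay per round* is
$$v(W)=\lim_{T\to\infty}\mathbb EZ_T/T .$$
The limit exists by subadditivity, and a constant path shows that $v(W)\ge\mathbb EX$. It does not depend on the optimizers used.

Let $G(x)=\mathbb P(X>x)$, and for $N\ge1$ put
$$M(N)=\int_0^\infty\min\{1,NG(x)\}\,dx .$$
The function $M(N)$ is nondecreasing and $M(N)/N$ is nonincreasing. For integer $N$, the expected maximum of $N$ delays lies between $M(N)/2$ and $M(N)$. Thus All-Reduce has $v\asymp M(n)$.

**Consensus error.** Define
$$q(t)=\frac1n\mathbb E\|W_{0,t}\|_F^2,\qquad \mathcal E(W)=\sum_{t\ge1}\Big(q(t)-\frac1n\Big).$$
The sequence $q$ is nonincreasing and lies in $[1/n,1]$. Consider the GASLoC outer step with unit learning rate and no momentum, $x_{t+1}=W_t(x_t+g_t)$, started at consensus. If the local updates are independent centered noises of unit variance, then $\frac1n\mathbb E\|\pi x_t\|^2$ increases to $\mathcal E(W)$.

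### 3.2 Uniform and graded peer sampling

**Uniform peers.** The 1-Peer and 2-Peer schemes of [1], with equal averaging weights, have $\mathcal E\le1$. Appendix C determines their delay.

**Proposition 1.** *For uniform 1-Peer and 2-Peer communication,*
$$\frac{\Gamma_n}{32}\le v\le15\,\Gamma_n,\qquad \Gamma_n=\max_{s\in\{1,\dots,m\}}\frac{M(s2^s)}{s}.$$
*In particular $v\gtrsim M(n)/\log n$, and $v$ is bounded in $n$ if and only if $\mathbb Ee^{\varepsilon X}<\infty$ for some $\varepsilon>0$.*

*More generally, if $\rho\ge1$ and an i.i.d. schedule satisfies $\mathbb E\|\pi W_0x\|^2\le(1-1/\rho)\|\pi x\|^2$ for all $x$, then $v\gtrsim M(n)/(\rho\log n)$.*

A constant spectral gap is therefore expensive under heavy tails. It is also more than a bounded consensus error requires. Averages over large groups drift apart slowly, so large groups need to mix only rarely.

**Graded peers.** Label the workers by $\{0,1\}^m$. Let $W^{(\ell)}$ average each worker with the one whose label differs in bit $\ell$.

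> **Algorithm 1: Graded 1-Peer**
>
> **Input:** rates $r_1,\dots,r_m>0$ with $\sum_\ell r_\ell\le1$, and a shared seed.
>
> In each round $t$:
> 1. Every worker performs its local steps, producing $y_t^i$.
> 2. Draw $W_t=W^{(\ell)}$ with probability $r_\ell$, and $W_t=I$ with the remaining probability.
> 3. Set $x_{t+1}=W_ty_t$.

**Proposition 2.** *With $R_\ell=\sum_{k>\ell}r_k$, graded 1-Peer satisfies*
$$\mathcal E\le\sum_{\ell=1}^m\frac{2^{-\ell}}{r_\ell},\qquad v\le\int_0^\infty\min_{0\le\ell\le m}\big(2^{\ell+1}G(x)+R_\ell\big)\,dx .$$

### 3.3 Optimality of graded 1-Peer

For $D\ge1$ and $j\ge0$, define
$$u_j=\frac{M(4^jD)}{2^jD},\qquad \Psi_n(D)=\mathbb EX+\Big(\sum_{j=0}^{m}u_j^{2/3}\Big)^{3/2}.$$
The following is our main result. Appendices A and B prove it, together with Proposition 2.

**Proposition 3.** *In the model of Section 3.1, the following hold, with an absolute constant $c>0$.*

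*(i) For $D\ge1$, every schedule with $\mathcal E(W)\le D$ has $v(W)\ge c\,\Psi_n(D)$.*

*(ii) For $D\ge64$, there are rates for which graded 1-Peer has $\mathcal E\le\sum_\ell2^{-\ell}/r_\ell\le D$ and $v\le72\,\Psi_n(D)$.*

*(iii) For a fixed delay law, there are schedules on $n=4,8,16,\dots$ workers with both $\mathcal E$ and $v$ bounded if and only if*
$$\int_0^\infty\Big(\frac{G(x)}{x}\Big)^{1/3}dx<\infty .\tag{1}$$

The exponent $2/3$ has a simple informal explanation. Consider delays that occur once in $N=4^jD$ worker-rounds, and suppose that information needs $s$ rounds to reach $N/s$ workers. These delays cost about $M(N)/s$ per round, while this time scale adds about $s^2/N$ to the consensus error. With $s=w_j2^jD$, the two quantities are $u_j/w_j$ and $Dw_j^2$. Minimizing $\sum u_j/w_j$ subject to $\sum w_j^2\le1$ gives the formula.

The main difficulty is to prove that the costs of different scales add up for an arbitrary schedule. This requires a single path that collects delays of all sizes.

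### 3.4 Convergence of graded 1-Peer

The consensus error was defined through a linear recursion. Appendix D shows that the same bound controls the nonlinear algorithm on convex problems.

**Proposition 4.** *Let each $F(\cdot;\xi)$ be convex and $L$-smooth. Let $f=\mathbb EF(\cdot;\xi)$ have a minimizer $x^\star$, and let the stochastic gradients be unbiased with variance at most $\sigma^2$. Run Algorithm 1 from a common point $x_0$, with $\sum_\ell2^{-\ell}/r_\ell\le D$. In every round, each worker takes $H$ SGD steps of size $0<\beta\le1/(4L)$ on fresh i.i.d. samples. Then the inner iterates satisfy $\frac1n\mathbb E\|\pi x_{t,h}\|^2\le2DH\beta^2\sigma^2$, and their network averages satisfy*
$$\frac1{TH}\sum_{t<T}\sum_{h<H}\mathbb Ef(\bar x_{t,h})-f(x^\star)\le\frac{\|x_0-x^\star\|^2}{\beta TH}+\frac{\beta\sigma^2}{n}+3DHL\beta^2\sigma^2 .$$

For constant $D$, this has the same order as the standard bound for Local SGD with an All-Reduce in every round [17].

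## 4 Examples

Table 1 evaluates Propositions 1 and 3. It uses $M(N)=\Theta(N^{1/a})$ for Pareto delays and $M(N)=\Theta(e^{\sqrt{2\ln N}})$ for standard log-normal delays.

**Table 1: Order of the delay per round.** The budget $D\ge64$ is fixed, and constants may depend on $D$ and $a$.

| Delay law | All-Reduce | Uniform 1- or 2-Peer | Optimal (graded 1-Peer) |
|---|---|---|---|
| Unit stall with probability $p\le\frac12$ | $\min\{np,1\}$ | $\min\{np,1/\log\frac1p\}$ | $\min\{np,\sqrt p\}$ |
| Exponential | $\log n$ | $1$ | $1$ |
| Standard log-normal | $e^{\sqrt{2\ln n}}$ | $e^{\sqrt{2\ln n}}/\log n$ | $1$ |
| Pareto, $a>2$ | $n^{1/a}$ | $n^{1/a}(\log n)^{1/a-1}$ | $1$ |
| Pareto, $a=2$ | $\sqrt n$ | $\sqrt{n/\log n}$ | $(\log n)^{3/2}$ |
| Pareto, $1<a<2$ | $n^{1/a}$ | $n^{1/a}(\log n)^{1/a-1}$ | $n^{2/a-1}$ |

**Finite variance is not enough.** If $G(x)=x^{-2}(\log x)^{-b}$ for large $x$, the variance is finite when $b>1$. Condition (1) holds only when $b>3$.

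**Rates that need no tuning.** The choice $r_\ell=\ell^22^{-\ell}/6$ gives $\mathcal E<10$. Taking $\ell=\min\{m,\lceil\frac12\log_2(1/G)\rceil\}$ bounds the integrand in Proposition 2 by a constant times $\sqrt G\log^2(e/G)$. This one rule therefore keeps $v$ bounded for every law with a finite moment of order greater than two.

## 5 Conclusion

We determined, up to absolute constants, the least straggler cost of blocking gossip at a given consensus error. Under heavy tails, uniform peers miss this optimum by a polynomial factor, and changing their distribution recovers it.

The results assume i.i.d. delays and schedules that do not react to them, so they do not cover timeouts or skipped exchanges. The constraint in Proposition 3 measures plain gossip, and we make no claim about the consensus error under outer momentum. The constant $c$ is very small, and we report no experiments. Finally, Proposition 4 needs convexity. The nonconvex analysis of [1] depends on the spectral gap, and Proposition 1 shows that, without exponential tails, an i.i.d. schedule with bounded delay cannot keep this gap constant.

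## References

[1] P. Cagnasso, E. Belilovsky, E. Oyallon. Unifying local communications and local updates for LLM pretraining. arXiv:2606.11081, 2026.

[2] A. Douillard et al. DiLoCo: Distributed low-communication training of language models. arXiv:2311.08105, 2023.

[3] G. Neglia, G. Calbi, D. Towsley, G. Vardoyan. The role of network topology for distributed machine learning. INFOCOM, 2019.

[4] G. Neglia, C. Xu, D. Towsley, G. Calbi. Decentralized gradient methods: does topology matter? AISTATS, 2020.

[5] J. Kolehmainen et al. NoLoCo: No-all-reduce low communication training method for large models. arXiv:2506.10911, 2025.

[6] A. Tyurin, P. Richtárik. On the optimal time complexities in decentralized stochastic asynchronous optimization. arXiv:2405.16218, 2024.

[7] Y. Zeng, J. Tan, C. H. Xia. Fork and join queueing networks with heavy tails: Scaling dimension and throughput limit. arXiv:1805.05197, 2018.

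[8] S. Ganguly, V. Ginsburg, K. Nam. Last passage percolation in hierarchical environments. arXiv:2411.08018, 2024.

[9] J. Baslingker, D. Spivak, B. Virág. The shape function of last passage percolation up to constants. arXiv:2611.24319, 2026.

[10] M. Talagrand. Are many small sets explicitly small? STOC, 2010.

[11] J. Park, H. T. Pham. On a conjecture of Talagrand on selector processes and a consequence on positive empirical processes. Annals of Mathematics, 2024. arXiv:2204.10309.

[12] L. Xiao, S. Boyd, S.-J. Kim. Distributed average consensus with least-mean-square deviation. J. Parallel Distrib. Comput., 2007.

[13] T. Vogels, H. Hendrikx, M. Jaggi. Beyond spectral gap: The role of the topology in decentralized learning. NeurIPS, 2022.

[14] B. Ying et al. Exponential graph is provably efficient for decentralized deep training. NeurIPS, 2021.

[15] J. Wang, S. Wang, R.-R. Chen, M. Ji. Demystifying why local aggregation helps: Convergence analysis of hierarchical SGD. AAAI, 2022.

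[16] Y. Wang, R. Varma. Straggler mitigation on PyTorch DDP by hierarchical SGD. PyTorch blog, 2023.

[17] A. Khaled, K. Mishchenko, P. Richtárik. Tighter theory for local SGD on identical and heterogeneous data. AISTATS, 2020.

[18] R. Cairoli. Une inégalité pour martingales à indices multiples et ses applications. Séminaire de Probabilités IV, 1970.

## A Proof of Proposition 3(i)

For $p>0$, let $Q(p)$ be the length of the interval $\{x\ge0:G(x)\ge p\}$. Then $Q$ is nonincreasing and vanishes for $p>1$, and $x<Q(p)$ implies $G(x)\ge p$. By Fubini's theorem, $M(N)=N\int_0^{1/N}Q$. Put
$$N_j=4^jD,\qquad y_j=\frac{Q(1/N_j)}{2^jD}.$$
We have $u_j=2^j\int_0^{1/N_j}Q$ and $\int_{1/N_i}^{4/N_i}Q\le3\cdot2^{-i}y_i$. Hence
$$y_j\le u_j\le3\sum_{i>j}2^{j-i}y_i,\qquad u_j\le\tfrac12u_{j+1}+\tfrac32y_{j+1}.\tag{2}$$

Set $q(t)=1$ for $t<1$, and define for $k\ge2$
$$\kappa_k=\sum_{d\ge0}4^{-d}q(2^{k-d}),\qquad p_k=2^{34-k}\kappa_k .$$
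Then $\kappa_k\ge1/n$ and $\kappa_k/4\le\kappa_{k+1}\le\kappa_k$, so $p_k/8\le p_{k+1}\le p_k/2$. Also $\kappa_2\ge4^{-3}$, so $p_2>1$. Lemma 1 below gives
$$\sum_{k\ge2}2^{-k}Q(p_k)\lesssim v.\tag{3}$$

Write $\kappa_k=\varepsilon_k+\frac4{3n}$, with $\varepsilon_k\ge0$. Exchanging sums and using Cauchy condensation,
$$\sum_{k\ge2}2^k\varepsilon_k\le2\sum_{i\in\mathbb Z}2^i\Big(q(2^i)-\frac1n\Big)\le2(1+2\mathcal E)\le6D.\tag{4}$$

For $j\ge0$, let $k(j)\ge2$ be the index with $p_{k(j)+1}\le1/N_j<p_{k(j)}$. Since $p_k\le8p_{k+1}$, at most two values of $j$ share an index. Put $w_j=2^{k(j)}/(2^jD)$. By (3),
$$\sum_{j\ge0}\frac{y_j}{w_j}\le\sum_{j\ge0}2^{-k(j)}Q(p_{k(j)+1})\lesssim v.\tag{5}$$
The inequality $1/N_j<p_{k(j)}$ gives
$$w_j^2\lesssim\frac{2^{k(j)}\kappa_{k(j)}}{D}=\frac{2^{k(j)}\varepsilon_{k(j)}}{D}+\frac43\,2^{j-m}w_j .$$
By Young's inequality, $w_j^2\lesssim2^{k(j)}\varepsilon_{k(j)}/D+4^{j-m}$. With (4), this shows that $\sum_{j\le m}w_j^2\lesssim1$, and that $w_j\lesssim2^{j-m}$ for $j>m$.

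Hölder's inequality, (2) and (5) now yield
$$\sum_{j\le m}y_j^{2/3}\le\Big(\sum_{j\le m}\frac{y_j}{w_j}\Big)^{2/3}\Big(\sum_{j\le m}w_j^2\Big)^{1/3}\lesssim v^{2/3},\qquad u_m\le3\sum_{j>m}2^{m-j}y_j\lesssim v .$$
Let $U=\sum_{j\le m}u_j^{2/3}$. The last inequality in (2) and the subadditivity of $x^{2/3}$ give
$$U\le u_m^{2/3}+2^{-2/3}U+(3/2)^{2/3}\sum_{j\le m}y_j^{2/3}.$$
Thus $U^{3/2}\lesssim v$. Together with $v\ge\mathbb EX$, this proves (i). ∎

**Lemma 1 (The scales add up).** *Every schedule satisfies (3).*

*Proof.* We plant delays along a random path, and then show that independent delays do as well up to a constant. Let $T\ge4$ be a power of two.

*The path.* Given $W$, let $(\omega_t)_{t\le T}$ be the Markov chain with $\omega_0$ uniform and $\mathbb P(\omega_{t+1}=i\mid\omega_t=j)=W_t(i,j)$. It is a path, and each $\omega_t$ is uniform.

*The marks.* A dyadic interval of $\{0,\dots,T-1\}$ has *level* $k$ if it has $2^k$ elements. Its subintervals of *depth* $d$ are its dyadic subintervals of level $k-d$. Process the levels $k=\log_2T,\dots,2$ in decreasing order. In each interval of level $k$ that contains no mark yet, place a mark of level $k$ uniformly in its middle half. Call this interval the *home* of the mark. These choices are independent of each other and of $(W,\omega)$.

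By induction, each interval of level $k\ge2$ contains exactly one mark of level at least $k$. The number of marks of level $k$ is therefore deterministic and at least $2^{-k-1}T$. Give such a mark the weight $Q(p_k)$. The total weight $\Sigma$ is deterministic, and
$$\Sigma\ge\frac T2\sum_{k=2}^{\log_2T}2^{-k}Q(p_k).\tag{6}$$

*Good marks.* For an interval $I=[s_0,t_0)$, put
$$Y_I=\max_{0\le s\le s_0,\ t_0\le t\le T}W_{s,t}(\omega_t,\omega_s).$$
Call a mark of level $k$ *good* if $Y_I\le8^{d+1}\kappa_k$ for all $0\le d\le k$ and all depth-$d$ subintervals $I$ of its home. Condition on the marks. By Lemma 2 and Markov's inequality, a given mark fails to be good with probability at most
$$\sum_{d=0}^k2^d\,\frac{4q(2^{k-d})}{8^{d+1}\kappa_k}\le\frac12 .$$

Let $\Omega$ be the set of triples (worker $i$, time $t<T$, level $2\le k\le\log_2T$) with $p_k\le1$. Let $A$ consist of those $(\omega_t,t,k)\in\Omega$ for which there is a good mark of level $k$ at time $t$. Levels with $p_k>1$ have weight zero, so the total weight of $A$ satisfies $\mathbb E\,\mathrm{wt}(A)\ge\Sigma/2$.

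*Comparison with independent delays.* For $S\subseteq\Omega$, define
$$\Phi(S)=\max_{\rm paths}\ \sum_{t<T}\max\{Q(p_k):(i_t,t,k)\in S\},$$
with $\max\emptyset=0$. Given $W$, this is a maximum of nonnegative additive set functions: choose a path, and one level for each time. The marks have distinct times, so $\mathrm{wt}(A)\le\min\{\Sigma,\Phi(A)\}$.

Let $B$ contain each $(i,t,k)\in\Omega$ independently with probability $p_k/2$. The variables $\tilde X_t^i=\max\{Q(p_k):(i,t,k)\in B\}$ are independent. For $x\ge0$, let $k_0$ be the least level with $Q(p_{k_0})>x$. Then
$$\mathbb P(\tilde X_t^i>x)\le\sum_{k\ge k_0}p_k/2\le p_{k_0}\le G(x),$$
and the probability is zero if there is no such level. By stochastic domination, $\mathbb E[\Phi(B)\mid W]\le\mathbb E[Z_T\mid W]$.

By Lemma 3, we may apply Lemma 4 conditionally on $W$, with $\theta_{(i,t,k)}=p_k/8$. We obtain
$$\mathbb E[\mathrm{wt}(A)\mid W]\le C_0\,\mathbb E[Z_T\mid W]+\Sigma/4 .$$
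Hence $\mathbb EZ_T\ge\Sigma/(4C_0)$. Use (6) and let $T\to\infty$. ∎

**Lemma 2 (Maximal inequality).** *For every interval $I=[s_0,t_0)$, we have $\mathbb EY_I\le4q(t_0-s_0)$.*

*Proof.* Fix $W$ and put $V_{s,t}=nW_{s,t}(\omega_t,\omega_s)$. Let $\tilde{\mathbb P}$ be the law under which the past $(\omega_s)_{s\le s_0}$ and the future $(\omega_t)_{t\ge t_0}$ keep their distributions but are independent. Their true joint law has density $V_{s_0,t_0}$ with respect to $\tilde{\mathbb P}$.

Work under $\tilde{\mathbb P}$, with $s\le s_0$ and $t\ge t_0$. For a fixed future, $V_{s,t}$ is a martingale in $s$, because $W_{s+1,t}W_s=W_{s,t}$. So $\max_tV_{s,t}$ is a submartingale in $s$. For a fixed past, $V_{s_0,t}$ is a martingale in decreasing $t$, because uniform marginals give $\mathbb P(\omega_t=j\mid\omega_{t+1}=i)=W_t(i,j)$. Applying Doob's inequality twice, as in [18],
$$\tilde{\mathbb E}\max_{s,t}V_{s,t}^2\le4\,\tilde{\mathbb E}\max_tV_{s_0,t}^2\le16\,\tilde{\mathbb E}V_{s_0,t_0}^2=16\|W_{s_0,t_0}\|_F^2 .$$
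By Cauchy–Schwarz,
$$\mathbb E[Y_I\mid W]=\frac1n\tilde{\mathbb E}\Big[V_{s_0,t_0}\max_{s,t}V_{s,t}\Big]\le\frac4n\|W_{s_0,t_0}\|_F^2 .$$
Average over $W$ and use stationarity. ∎

**Lemma 3 (The good marks are spread).** *For every $S\subseteq\Omega$,*
$$\mathbb P(S\subseteq A\mid W)\le\prod_{(i,t,k)\in S}\frac{p_k}{8}.$$

*Proof.* Fix $W$. We may assume that $S$ is nonempty and that the probability is positive. Fix a realization in which $S\subseteq A$. List $S$ as $(i_a,t_a,k_a)$ with $t_1<\dots<t_{|S|}$. Define
$$g_e=-\log_8W_{t_e,t_{e+1}}(i_{e+1},i_e)\ge0\quad(1\le e<|S|),\qquad h_a=\max\{0,-\log_8\kappa_{k_a}\}\le\log_8n .$$
The chain visits all the points $(i_a,t_a)$ with probability $n^{-1}8^{-\sum g_e}$. Independently, the required marks are present with probability at most $\prod_a2^{1-k_a}$. Since $p_k/8=8^{10}\kappa_k2^{1-k}$ and $8^{-h_a}\le\kappa_{k_a}$, it suffices to prove
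$$\sum_ah_a\le\log_8n+\sum_eg_e+10|S|.\tag{7}$$

*Step 1: empty intervals.* Call the first and last quarters of a mark's home its *flanks*. The marks of $S$ have distinct homes, and hence $2|S|$ distinct flanks. For a flank $J$, let $d(J)$ be the least depth of a subinterval of $J$ that contains no $t_a$. It exists because each interval of level 2 contains exactly one mark. We claim that
$$\sum_Jd(J)\le4|S|.\tag{8}$$

For $d\ge1$, let $\mathcal F_d$ be the set of dyadic intervals of level at least $d$ whose depth-$d$ subintervals all contain some $t_a$. The members of $\mathcal F_1$ are the branching nodes of a binary tree with $|S|$ leaves, so $|\mathcal F_1|=|S|-1$. Both halves of a member of $\mathcal F_{d+1}$ belong to $\mathcal F_d$, so $|\mathcal F_{d+1}|\le|\mathcal F_d|/2$. Finally, $d(J)\le1+\#\{d\ge1:J\in\mathcal F_d\}$. Summing over the flanks gives (8).

*Step 2: counting above a threshold.* Fix $\lambda\ge0$, and let $a<b$ be consecutive elements of $S_\lambda=\{a:h_a>\lambda\}$. Let $c\in\{a,b\}$ have the smaller level, breaking ties arbitrarily. The home of $c$ contains no other mark of level at least $k_c$. One flank $J$ of $c$ therefore lies strictly between $t_a$ and $t_b$.

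This flank contains an empty interval of depth $d(J)+2$ in the home of $c$. The interval lies between $t_e$ and $t_{e+1}$ for some $a\le e<b$. Since $c$ is good and $h_c>0$,
$$g_e\ge h_c-d(J)-3 .$$
So either $g_e>\lambda$, or $\lambda$ belongs to $E_J=[h_c-d(J)-3,\,h_c)$, an interval that depends only on the flank $J$.

Different consecutive pairs occupy disjoint time ranges, so they produce different $e$ and different $J$. Also, $S_\lambda$ is empty for $\lambda\ge\log_8n$. Therefore
$$|S_\lambda|\le\mathbf 1\{\lambda<\log_8n\}+\#\{e:g_e>\lambda\}+\#\{J:\lambda\in E_J\}.$$
Integrate over $\lambda\ge0$. By (8), the intervals $E_J$ have total length at most $4|S|+6|S|$. This proves (7). ∎

**Lemma 4 (From spread to independence).** *Let $\Omega$ be finite, and let $\Phi$ be a maximum of finitely many nonnegative additive set functions on $\Omega$. Suppose that a random set $A$ satisfies $\mathbb P(S\subseteq A)\le\prod_{z\in S}\theta_z$ for all $S$, where $0<\theta_z\le1/4$. Let $B$ contain each $z$ independently with probability $4\theta_z$. Then, for an absolute constant $C_0$,*
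$$\mathbb P\big(\Phi(A)>C_0\,\mathbb E\Phi(B)\big)\le1/4 .$$

*Proof.* The case $\Phi\equiv0$ is trivial. Otherwise we use the following result.

> **Theorem** (Park and Pham [11, Theorem 1.2]). There is an absolute constant $C_0$ with the following property. Let $\Omega$ and $\Phi\not\equiv0$ be as above, let $0<p<1$, and let $\Omega_p$ contain each element independently with probability $p$. Then there is a family $\mathcal G$ of subsets of $\Omega$, with $\sum_{S\in\mathcal G}p^{|S|}\le1/2$, such that every set $S'$ with $\Phi(S')\ge C_0\,\mathbb E\Phi(\Omega_p)$ contains a member of $\mathcal G$.

Put $p=2\min_z\theta_z$. Form $\Omega'$ by replacing each $z$ by $c_z=\lceil2\theta_z/p\rceil$ copies, so that $c_zp\le4\theta_z$. Let $\Phi'$ evaluate $\Phi$ on the projection to $\Omega$. It is again a maximum of nonnegative additive functions, as one sees by selecting one copy of each element. By monotonicity, $\mathbb E\Phi'(\Omega'_p)\le\mathbb E\Phi(B)$.

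Lift $A$ to $A'$ by choosing an independent uniform copy of each of its elements. Then $\Phi'(A')=\Phi(A)$, and $\mathbb P(S\subseteq A')\le(p/2)^{|S|}$ for all $S\subseteq\Omega'$. Apply the theorem to $\Phi'$. The family $\mathcal G$ cannot contain the empty set, so the probability in the lemma is at most $\sum_{S\in\mathcal G}(p/2)^{|S|}\le1/4$. ∎

## B Proofs of Proposition 2 and Proposition 3(ii)–(iii)

**Proof of Proposition 2.** The Walsh characters, indexed by $S\subseteq\{1,\dots,m\}$, form an orthogonal basis. The matrix $W^{(\ell)}$ annihilates the character $S$ if $\ell\in S$, and fixes it otherwise. There are $2^{m-\ell}$ sets with minimum $\ell$. Hence
$$\mathcal E=\frac1n\sum_{S\ne\emptyset}\sum_{t\ge1}\Big(1-\sum_{\ell\in S}r_\ell\Big)^t\le\frac1n\sum_{S\ne\emptyset}\frac1{r_{\min S}}=\sum_\ell\frac{2^{-\ell}}{r_\ell}.$$

Let $Z_T(x)$ be the largest number of delays exceeding $x$ on a path. Then $Z_T\le\int_0^\infty Z_T(x)\,dx$.

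Fix $\ell$, and record only the bits above $\ell$ along a path. Let $K$ be the number of rounds that use one of these bits, so that $\mathbb EK=TR_\ell$. Given $W$, there are at most $n2^K$ possible records. Each is compatible with $2^\ell T$ worker-rounds. The number of delays exceeding $x$ among these is binomial, with exponential moment at most $\exp(2^{\ell+1}TG(x))$. Jensen's inequality gives
$$\mathbb E[Z_T(x)\mid W]\le\ln n+K+2^{\ell+1}TG(x).$$
Thus $\limsup_T\mathbb EZ_T(x)/T\le2^{\ell+1}G(x)+R_\ell$ for every $\ell$. Since $\mathbb EZ_T(x)/T\le nG(x)$ and $G$ is integrable, the reverse Fatou lemma completes the proof. ∎

**Proof of Proposition 3(ii).** Keep $N_j=4^jD$ and $U=\sum_{j\le m}u_j^{2/3}$. For $0\le j\le m$, we now choose
$$w_j=\max\big\{u_j^{1/3}U^{-1/2},\,2^{-j/3}\big\},\qquad \nu_j=\frac1{2^jDw_j},\qquad b_j=N_j\nu_j=\frac{2^j}{w_j}.$$
Then $w_0=1$, $w_j\le1$, $\sum_{j\ge1}w_j^2\le3$ and $\sum_ju_j/w_j\le U^{3/2}$. Since $u_{j+1}/u_j\in[\frac12,2]$, we have $w_{j+1}/w_j\in[2^{-1/3},2^{1/3}]$. Consequently
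$$b_0=1,\qquad b_j<b_{j+1}\le3b_j,\qquad b_m\ge n,\qquad \nu_{j+1}\le2^{-2/3}\nu_j .$$

Set $r_\ell=18\nu_j$ when $b_{j-1}<2^\ell\le b_j$. Each $j$ serves at most two values of $\ell$. With $\ell_j=\min\{m,\lfloor\log_2b_j\rfloor\}$, it follows that
$$R_{\ell_j}\le36\sum_{i>j}\nu_i\le64\nu_j .$$
The case $j=0$ gives $\sum_\ell r_\ell\le64/D\le1$, so the rates are admissible. Moreover,
$$\sum_\ell\frac{2^{-\ell}}{r_\ell}\le\sum_{j=1}^m\frac{2}{18\,b_{j-1}\nu_j}\le\sum_{j=1}^m\frac1{3b_j\nu_j}=\frac D3\sum_{j=1}^mw_j^2\le D .$$

We bound the integrand of Proposition 2 at $p=G(x)$ in three cases.

- If $p\ge1/D$, the choice $\ell=0$ gives at most $66p$.
- If $1/N_j\le p<4/N_j$ with $1\le j\le m$, the choice $\ell=\ell_j$ gives at most $2b_jp+64\nu_j\le72\nu_j$.
- If $p<1/N_m$, the choice $\ell=m$ gives $2np\le2\nu_mN_mp$.

In each case the integrand is at most $66p+72\sum_j\nu_j\min\{1,N_jp\}$. Integrating, and using $\nu_jM(N_j)=u_j/w_j$, we get $v\le66\,\mathbb EX+72\,U^{3/2}$. ∎

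**Proof of Proposition 3(iii).** By (i) and (ii), such schedules exist if and only if $\sum_{j\ge0}u_j^{2/3}<\infty$ for some $D\ge64$. By (2) and the subadditivity of $x^{2/3}$, this is equivalent to $\sum_jy_j^{2/3}<\infty$. Now
$$\sum_{j\ge0}y_j^{2/3}=\frac23\int_0^\infty x^{-1/3}\sum_{j\ge0:\,N_jG(x)\ge1}(2^jD)^{-2/3}\,dx .$$
The inner sum is geometric. It is comparable to $G(x)^{1/3}$, with constants depending only on $D$. ∎

## C Proof of Proposition 1

**Lower bounds.** Suppose that an i.i.d. schedule satisfies $\mathbb E\|W_{0,s}e_i\|^2\le2/N$ for every $i$, where $N\ge1$. With probability at least $1/2$, the probability vector $W_{0,s}e_i$ has squared norm at most $4/N$. It then has at least $N/4$ nonzero entries.

A path from $i$ can reach any of these workers at time $s$ and stay there for $s$ rounds. It can therefore collect the maximum of at least $sN/4$ delays, which has mean at least $M(sN)/8$. Repeating from the endpoint, in independent blocks of $2s$ rounds, gives
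$$v\ge\frac{M(sN)}{32s}.\tag{9}$$

Under the contraction assumption, $\mathbb E\|W_{0,s}e_i\|^2\le1/n+(1-1/\rho)^s$. Taking $s=\lceil\rho\ln n\rceil$ and $N=n$ in (9) proves the general claim.

For uniform $k$-Peer communication with $k\in\{1,2\}$, symmetry shows that $\mathbb EW_0^\top\pi W_0$ is a multiple of $\pi$. Taking traces, the multiple is $(n/(k+1)-1)/(n-1)\le1/2$, in agreement with [1, Proposition 1]. This gives $\mathcal E\le1$. It also allows $N=2^s$ in (9) for every $s\le m$, so $v\ge\Gamma_n/32$.

**Upper bound.** Write $\Gamma=\Gamma_n$. Apply $M(N)\ge x\min\{1,NG(x)\}$ with $N=s2^s$ and $x=2\Gamma s$. This gives
$$G(2\Gamma s)\le\frac1{s2^s},\qquad1\le s\le m.\tag{10}$$
The truncated delay $X'=\min\{X,2\Gamma m\}$ therefore satisfies
$$\mathbb Ee^{X'/(4\Gamma)}\le\sum_{s\ge0}2^{-s}e^{(s+1)/2}\le10 .$$
There are at most $n3^T$ paths. By Jensen's inequality, the truncated delays contribute at most $4\Gamma\ln30\le14\Gamma$ to $v$. Summing the excesses over all workers, and using (10) with $s=m$, the rest contributes at most
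$$n\int_{2\Gamma m}^\infty G(x)\,dx\le\frac{M(nm)}m\le\Gamma .$$

Finally, if $\Gamma_n$ is bounded, then (10) gives an exponential tail. Conversely, an exponential moment gives $M(N)=O(\log2N)$, so $\Gamma_n$ is bounded. ∎

## D Proof of Proposition 4

**Consensus.** Let $P_0=I$ and $P_\ell=W^{(1)}\cdots W^{(\ell)}$. These are nested orthogonal projections, so
$$\|\pi x\|^2=\sum_{\ell=1}^m\|(I-W^{(\ell)})P_{\ell-1}x\|^2 .$$
Fix $t$, $h$ and $\ell$. Let $t_0\le t$ be the round following the last use of bit $\ell$ before round $t$, with $t_0=0$ if there is none. Condition on the schedule and on $x_{t_0}$.

The state $x_{t_0}$ is invariant under flipping bit $\ell$ of the labels. This flip commutes with every mixing matrix and preserves the law of the samples. Hence $(I-W^{(\ell)})P_{\ell-1}x_{t,h}$ has conditional mean zero. Its second moment is therefore at most the conditional variance of $P_{\ell-1}x_{t,h}$, summed over coordinates.

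At most $nH(t-t_0+1)$ samples have been used since the start of round $t_0$. Resampling one of them changes one worker's next iterate by a vector $\delta$ with $\mathbb E\|\delta\|^2\le2\beta^2\sigma^2$. Later gradient steps are nonexpansive, by convexity and smoothness. The per-worker distances between the two runs are thus bounded entrywise by $\|\delta\|\mu$, where the probability vector $\mu$ is a column of a product of mixing matrices.

The probability vector $P_{\ell-1}\mu$ has entries at most $2^{1-\ell}$. So the squared change in $P_{\ell-1}x_{t,h}$ is at most $2^{1-\ell}\|\delta\|^2$. The Efron–Stein inequality bounds the conditional variance by
$$nH(t-t_0+1)\,2^{1-\ell}\beta^2\sigma^2 .$$
Since $\mathbb E(t-t_0+1)\le1/r_\ell$, summing over $\ell$ proves the consensus bound.

**Descent.** The rest is the standard Local SGD argument [17]. At an inner iterate $x$, put $\Delta=f(\bar x)-f(x^\star)$, $V=\frac1n\|\pi x\|^2$ and $\bar g=\frac1n\sum_i\nabla f(x^i)$. Convexity and smoothness give
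$$\langle\bar g,\bar x-x^\star\rangle\ge\Delta-\tfrac L2V,\qquad\|\bar g\|^2\le4L\Delta+2L^2V .$$
Mixing preserves the average. For $\beta\le1/(4L)$, the next average $\bar x^+$ therefore satisfies
$$\mathbb E\|\bar x^+-x^\star\|^2\le\mathbb E\|\bar x-x^\star\|^2-\beta\,\mathbb E\Delta+\tfrac32\beta L\,\mathbb EV+\frac{\beta^2\sigma^2}{n}.$$
Insert $\mathbb EV\le2DH\beta^2\sigma^2$ and sum over the $TH$ inner steps. ∎
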